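# Functional Truncated Cauchy Combination Test: a Smoothness Threshold under Pairwise Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xu and Gao (2025) justified the truncated Cauchy combination test by assuming that each pair of z-scores is bivariate normal. They left open the null distribution of its functional version. We determine how far this assumption reaches. If the correlation function is nondegenerate and locally stationary with index 2, the statistic has a standard Cauchy tail, uniformly over all discrete and continuous weights. The reason is that bivariate margins already force high peaks to be parabolic. For each index below 2, and every stationary correlation of that power order whose spectral density has a matching lower bound, we construct a pairwise normal process without a Cauchy tail. For Matérn correlations, pairwise normality therefore suffices exactly when the smoothness is at least 1. For Hölder correlations that may degenerate, the tail at $t$ is inflated by at most order $\log\log t$. This order cannot be reduced, even for infinitely differentiable processes.

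## 1 Introduction

A combined p-value is easy to calibrate when the individual tests are independent, and much harder when their dependence is unknown. The Cauchy combination test of Liu and Xie (2020) averages Cauchy transforms of the p-values. For a fixed number of tests, its null tail is standard Cauchy whenever the z-scores are pairwise normal. Liu and Xie argued that this assumption is more realistic than joint normality when there are many tests.

Chen, Xu and Gao (2025) removed the negative terms from this average, obtaining the truncated Cauchy combination test (TCCT), and applied it across the timepoints of longitudinal data. For curves observed in continuous time they proposed

$$T_f=\int w(s)\tan\{(0.5-p(s))\pi\}\,I\{p(s)<0.5\}\,ds,$$

and left its distribution open.

The theory known to us does not settle this question. With a diverging number of tests, Liu and Xie (2020) require bounded eigenvalues and correlations bounded away from one, and Long et al. (2023) require joint exceedances to be rare. Neighbouring timepoints violate these conditions. Chakraborty et al. (2025) and Gui et al. (2025) allow joint exceedances, but assume multivariate regular variation of a finite vector. Ota (2026) treats equicorrelated Gaussian vectors at a fixed level. Results on high peaks (Kac and Slepian, 1959), sojourns (Berman, 1974) and exponential integrals (Liu, 2012) concern jointly Gaussian processes.

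The difficulty is that a large value of $T_f$ depends on the whole shape of a peak, while the assumption describes only two timepoints at once. In this paper we show that pairs determine this shape for smooth nondegenerate correlations. We then give counterexamples when smoothness or nondegeneracy is dropped.

Section 2 states the results and explains the ideas. Section 3 applies them to standard longitudinal models, and Section 4 discusses their limits. The main proofs are in the Web Appendices.

## 2 Functional TCCT Theory

### 2.1 Main theory

Call $\{X(s):0\le s\le1\}$ *pairwise normal* if each $X(s)$ is standard normal and each pair $(X(s),X(s'))$ is bivariate normal. Write $r(s,s')$ for the correlation, $\bar\Phi$ for the normal upper tail, and $p(s)=2\bar\Phi(|X(s)|)$. For a probability measure $\mu$ on $[0,1]$, define

$$T_\mu=\int f(X(s))\,\mu(ds),\qquad f(x)=\max\big[0,\ \tan\{(0.5-2\bar\Phi(|x|))\pi\}\big].$$

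A finitely supported $\mu$ gives the ordinary TCCT. We write $T_f$ when $\mu$ has a fixed, positive, continuous density $w$.

We use local stationarity in the sense of Berman (1974), with index $0<\alpha\le2$.

**Condition L($\alpha$).** The function $r$ is continuous, $|r(s,s')|<1$ for $s\ne s'$, and

$$\frac{2\{1-r(s,s')\}}{V(|s-s'|)}-\sigma(s)^2\to0\quad\text{uniformly as }0<|s-s'|\to0.$$

Here $\sigma$ is positive and continuous, and $V$ is regularly varying at zero with index $\alpha$.

For example, L(2) holds if $r$ is twice continuously differentiable, $\partial_1\partial_2r(s,s)>0$, and $|r|<1$ off the diagonal. Under L($\alpha$), or for Hölder continuous $r$, Kolmogorov's criterion gives a continuous version of $X$, which we always use.

The first result says that, near a high value, two observations predict every other.

**Lemma 1.** *Let $X$ be pairwise normal and satisfy L(2). Let $u\to\infty$, $v/u\to1$, and $\delta\to0$ with $u^2V(\delta)\to1$. Put $Y(x)=u\{X(s+\delta x)-v\}$. Conditionally on $X(s)>v$,*

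$$Y(x)-(1-x)Y(0)-xY(1)-\tfrac12\sigma(s)^2x(1-x)\to0$$

*in probability. The convergence is uniform over $s\le1/2$, bounded $x$ with $s+\delta x\ge0$, and all pairwise normal processes with correlation $r$.*

The case $s>1/2$ follows by reversing time. Let $W_0$ be a standard Cauchy variable.

**Theorem 1.** *If $r$ satisfies L(2), then*

$$\lim_{t\to\infty}\ \sup_{X,\mu}\left|\frac{P(T_\mu>t)}{P(W_0>t)}-1\right|=0,$$

*where the supremum covers all pairwise normal processes with correlation $r$ and all probability measures $\mu$.*

The index 2 cannot be lowered.

**Theorem 2.** *Let $0<\alpha<2$.*

*(a) If $r$ satisfies L($\alpha$), then $\sup_{X,\mu}P(T_\mu>t)=O(1/t)$.*

*(b) Suppose $r$ is stationary, $1-r(0,h)\sim c|h|^\alpha$, and its spectral density is at least $c'(1+|\lambda|)^{-1-\alpha}$, with $c,c'>0$. For every positive continuous $w$, there is a pairwise normal process with correlation $r$ such that*

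$$\liminf_{t\to\infty}\frac{P(T_f>t)}{P(W_0>t)}<1<\limsup_{t\to\infty}\frac{P(T_f>t)}{P(W_0>t)}.$$

*Its law has density between $1/2$ and $3/2$ with respect to the Gaussian law with the same correlation.*

Smoothness without nondegeneracy does not even guarantee the order $1/t$.

**Theorem 3.** *(a) If $1-r(s,s')\le C|s-s'|^\gamma$ for some $\gamma>0$, then $\sup_{X,\mu}P(T_\mu>t)=O(t^{-1}\log\log t)$.*

*(b) For every positive function $\eta(t)\to0$ and every positive continuous $w$, there is a pairwise normal process, with infinitely differentiable paths and correlation, such that*

$$\limsup_{t\to\infty}\frac{tP(T_f>t)}{\eta(t)\log\log t}=\infty.$$

### 2.2 Intuitions behind the threshold

Pairs determine the covariance of every transformed process $\varphi(Y(x))$. At index 2, suitable transforms have limiting covariances that are entire functions. An entire covariance gives entire sample paths, as in Belyaev (1959). Applying this to three transforms shows that the limiting peak $Y$ is entire and that $e^{iY}$ has order at most 2. Hadamard's theorem then makes $Y$ a quadratic polynomial.

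The search for such rigidity was prompted by a result we recall on a question of Newman: an infinite exchangeable sequence with normal pairs is Gaussian, by Hardy's uncertainty principle. We have not checked that reference, and we use neither statement.

Lemma 1 makes the shape around a high observation asymptotically independent of its height. This gives a Cauchy tail through the identity

$$\int_0^\infty \frac{I(gA>1)}{gA}\,\frac{dg}{g}=1\qquad(A>0).$$

The same homogeneity underlies the finite-dimensional calibration in Chakraborty et al. (2025). Conditioning on one high observation follows Berman (1974) and Basrak and Segers (2009).

Below index 2, the process contains independent bumps on the same scale as a peak. Their coefficients can be made dependent in triples while all pairs are preserved, as in Bernstein's classical example. Föllmer, Wu and Yor (2000) likewise changed Wiener measure while preserving its margins of a given order. Our task is to move the rare event by a fixed proportion at infinitely many thresholds. When the correlation degenerates, many triples can act on one peak, which leads to Theorem 3.

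## 3 Applications to longitudinal models

### 3.1 Standard correlation families

The Matérn correlation with smoothness $\nu$ has spectral density proportional to $(a^2+\lambda^2)^{-\nu-1/2}$. It satisfies Condition L with $V(h)$ equal to $h^{2\nu}$, $h^2\log(e/h)$ or $h^2$, according as $\nu<1$, $\nu=1$ or $\nu>1$. For $\alpha<2$, the correlation $\exp(-a|h|^\alpha)$ has a positive continuous stable spectral density, with tails of order $|\lambda|^{-1-\alpha}$. Theorems 1 and 2 therefore give a complete answer for both families.

**Corollary 1.** *The statistic $T_f$ has a standard Cauchy tail for every pairwise normal process with a given Matérn correlation if and only if $\nu\ge1$. For the correlation $\exp(-a|h|^\alpha)$, this holds if and only if $\alpha=2$.*

The positive cases include non-Gaussian processes. As in Web Appendix B, three small disjoint bumps can be split off any Gaussian Matérn process. Conditioning their coefficients to have a positive product preserves all pairs and creates a nonzero third moment.

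### 3.2 A diverging number of timepoints

Under L(2), Theorem 1 places no restriction on the number $d$ of timepoints, their positions or their weights.

Theorem 2 of Chen, Xu and Gao states the Cauchy approximation for $d=t^a$, $0<a<1/2$, without the correlation conditions of Liu and Xie. Our example shows that some further condition is necessary.

Take $w=1$ in Theorem 2(b), and let $T_d$ be the equally weighted TCCT on a regular grid with $d=\lceil t^a\rceil$. Put $u=\sqrt{2\log t}$. By Borell's inequality and the density bound, outside an event of probability $o(1/t)$ we have $\sup|X|\le2u$, and $X$ oscillates by at most $u^{-2}$ on each grid cell. The derivative of $\log(1+f(x))$ is $O(1+|x|)$, so

$$1+T_d=\{1+O(1/u)\}(1+T_f).$$

Slightly reducing the thresholds at which $T_f$ is inflated gives $\limsup\pi tP(T_d>t)>1$. This includes the continuous AR(1) correlation, $\alpha=1$.

## 4 Discussion

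Pairwise normality justifies the functional TCCT under L(2). For the rough correlations of Theorem 2(b), information beyond pairs is needed. Joint normality is enough there, as Web Appendix A shows.

The results assume exactly normal z-scores. Lemma 1 uses compactness and gives no convergence rate. We have not evaluated the size of the discrepancy in Theorem 2(b), and we do not know whether its spectral lower bound can be removed.

## Web Appendix A: Proofs of Lemma 1, Theorem 1 and Theorem 2(a)

Positive constants $c,C$ may change between lines. Put $F(s)=f(X(s))$. This variable has the standard Cauchy density on $(0,\infty)$. As $x\to\infty$,

$$f(x)\asymp xe^{x^2/2},\qquad f'(x)/f(x)\sim x.\tag{1}$$

For a threshold $t$, set $u=\sqrt{2\log t}$. Under L($\alpha$), choose $\delta\to0$ with $1/\delta$ an integer and $u^2V(\delta)\to1$. Then $\log(1/\delta)=O(\log u)$. With $x=|s-s'|/\delta$, Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give

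$$u^2(1-r)\le C_Rx^{\alpha/2}\quad(x\le R),\qquad u^2(1-|r|)\ge cx^{\alpha/2}\quad(x\ge1).\tag{2}$$

Away from the diagonal, the second bound follows from $|r|\le1-c$ and $\delta^{-\alpha/2}=O(u^2)$.

### Proof of Lemma 1

Take any sequence of processes, locations $s$ and points $x$ allowed in the statement. It suffices to prove convergence along a further subsequence, so assume $\sigma(s)\to\sigma$ and $x\to x_*$.

Consider the countable family $(Y_j)$ consisting of $Y(x)$ and the values of $Y$ at all nonnegative rationals. Each is defined for large $u$. Let $x_j$ be its limiting position.

*Step 1: the limit of pairs.* The density of $Y_k$, divided by $\bar\Phi(v)$, tends to $e^{-y}$ locally uniformly. By bivariate normal regression, the law of $Y_j-Y_k$ given $Y_k=y$ tends to that of

$$\Delta_h\sim N(-\sigma^2h^2/2,\ \sigma^2h^2),\qquad h=x_j-x_k.$$

Each coordinate is therefore tight given $Y(0)>0$. Pass to a subsequence on which the conditional joint law has a limit $P_*$. Under $P_*$, $Y(n)-Y(0)$ has the law of $\Delta_n$.

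*Step 2: a covariance bound.* Let $b$ be continuous with compact support, and put $\varphi_b(y)=e^{y/2}b(y)$. Write $\hat b$ for its unitary Fourier transform. By Step 1 and Plancherel's theorem, $E\{\varphi_b(Y_j)\overline{\varphi_b(Y_k)}\}/\bar\Phi(v)$ tends to

$$R_b(h)=\int\overline{b(y)}\,E\{e^{\Delta_h/2}b(y+\Delta_h)\}\,dy=\int|\hat b(\tau)|^2e^{-(1/4+\tau^2)\sigma^2h^2/2}\,d\tau.$$

Dropping the indicator of $Y(0)>0$ gives, for any finite set of complex coefficients,

$$E_*\Big|\sum_ja_j\varphi_b(Y_j)\Big|^2\le\sum_{j,k}a_j\bar a_kR_b(x_j-x_k).\tag{3}$$

By truncation and Fatou's lemma, (3) holds for every continuous $b\in L^2$.

*Step 3: entire extensions.* Suppose $\hat b$ has compact support. Then $R_b(h)=\int e^{i\lambda h}\,\pi_b(d\lambda)$, where $\pi_b$ is a mixture, with finite total mass, of centred normal laws with bounded variances. Hence $\int\lambda^{2n}\,d\pi_b\le C^{n+1}n!$.

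By (3), the linear map $e^{i\lambda x_j}\mapsto\varphi_b(Y_j)$ is a contraction into $L^2(P_*)$. Extend it to $L^2(\pi_b)$ by continuity and orthogonal projection, and let $\zeta_n$ be the image of $(i\lambda)^n$. Then

$$E_*\sum_n\frac{|\zeta_n|^2}{(2C)^nn!}<\infty.$$

By Cauchy–Schwarz, $U_b(z)=\sum_n\zeta_nz^n/n!$ is almost surely entire and bounded by a random multiple of $e^{C|z|^2}$. The exponential series converges in $L^2(\pi_b)$. Thus, almost surely, $U_b(x_j)=\varphi_b(Y_j)$ for all $j$.

*Step 4: the peak is quadratic.* Use

$$b_0(y)=\frac{\sin^2y}{y^2}+\frac{\sin^2(y+1)}{(y+1)^2},\qquad b_1(y)=yb_0(y),\qquad b_2(y)=e^{iy}b_0(y).$$

All three are in $L^2$ with compactly supported Fourier transforms, and $b_0>0$. Let $U_0,U_1,U_2$ be the resulting entire functions.

The meromorphic function $\Psi=U_1/U_0$ satisfies $\Psi(x_j)=Y_j$. The identity $e^{i\Psi}=U_2/U_0$ holds at all nonnegative rationals, and hence wherever $U_0\ne0$. A pole of $\Psi$ would be an essential singularity of the left side, whereas the right side is meromorphic. So $\Psi$ is entire.

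It follows that $U_0$ and $U_2=e^{i\Psi}U_0$ have the same zeros, with multiplicity. Both have order at most 2. By Hadamard's factorization theorem their ratio is the exponential of a polynomial of degree at most 2. Hence $\Psi$ is a polynomial of degree at most 2.

Its quadratic coefficient is the limit of $\{Y(n)-Y(0)\}/n^2$, which is $-\sigma^2/2$ by Step 1. The expression in the lemma therefore vanishes $P_*$-almost surely. ∎

### A bound for local maxima

**Lemma A1.** *Let $X$ be pairwise normal, with $u^2\{1-r(s,s')\}\le C(|s-s'|/\delta)^\gamma$ for $|s-s'|\le\delta$ and some $\gamma>0$. For large $t$ and every interval $J$ of length $\delta$,*

$$P\Big(\sup_JF>y\Big)\le C/y\qquad(t^{1/2}\le y\le t^3).$$

*Proof.* Let $f(v)=y$ with $v>0$, so that $v\asymp u$. Put $H(s)=\min[1,\{1+u(|X(s)|-v)\}_+]$. An increment of $H$ is at most $u|X(s')-X(s)|$ in absolute value. It vanishes unless $|X(s)|$ or $|X(s')|$ exceeds $v-1/u$.

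Write $X(s')-X(s)=-(1-r)X(s)+\sqrt{1-r^2}\,Z$, with $Z$ standard normal and independent of $X(s)$. Do the same with $s,s'$ exchanged. For fixed $q$ this gives

$$\|H(s)\|_q\le C\bar\Phi(v)^{1/q},\qquad \|H(s)-H(s')\|_q\le C\bar\Phi(v)^{1/q}(|s-s'|/\delta)^{\gamma/2}.$$

Take $q>\max(1,2/\gamma)$ and sum the largest increments over the dyadic subdivisions of $J$:

$$\Big\|\sup_JH\Big\|_q\le C\bar\Phi(v)^{1/q}\sum_{j\ge0}2^{j/q-j\gamma/2}.$$

Markov's inequality and $\bar\Phi(v)\le1/y$ finish the proof. ∎

### Proof of Theorem 1 and Theorem 2(a)

Assume L($\alpha$). We allow $X$ and $\mu$ to vary with $t$, which gives the claimed uniformity. Steps 1 and 2 hold for every $\alpha$. Steps 3 and 4 hold if $\alpha=2$, and also if $X$ is Gaussian, a case needed in Web Appendix B.

Partition $[0,1]$ into blocks of length $\delta$, with masses $m_k$ under $\mu$. Let $m(s)$ be the mass of the block containing $s$. Discard blocks of mass zero, and define

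$$\tilde\mu(ds)=\frac{\mu(ds)}{m(s)},\qquad G(s)=\frac{m(s)F(s)}t,\qquad G_K=\min(G,K),\qquad S=\frac{T_\mu}t=\int G\,d\tilde\mu.$$

Each remaining block has $\tilde\mu$-mass one.

*Step 1: global bounds.* For fixed $K>0$ and large $t$, Lemma A1 gives

$$P(\sup G>K)\le C\sum_k\Big(\frac{m_k}{Kt}+t^{-3}\Big)\le\frac C{Kt}.\tag{4}$$

Gaussian hypercontractivity (Nelson, 1973) states that $E|g(Z)h(Z')|\le\|g(Z)\|_p\|h(Z')\|_p$ for a standard bivariate normal pair with absolute correlation at most $p-1$. Take $p=1+\max(|r|,1/2)$.

Since $P(G(s)>y)\le m(s)/(\pi ty)$, we have $EG_K(s)^p\le m(s)K^{p-1}/t$. Also $1/p\ge1/2$ and $2/p-1\ge(1-|r|)/4$. Therefore

$$E\{G_K(s)G_K(s')\}\le\frac Kt\sqrt{m(s)m(s')}\,(Kt)^{-(1-|r|)/4}.$$

By (2), the last factor is at most $C\exp(-cj^{\alpha/2})$ for blocks $j$ apart. Since $\sum_k\sqrt{m_km_{k+j}}\le1$,

$$E\iint_{|s-s'|\ge R\delta}G_K(s)G_K(s')\,\tilde\mu(ds)\tilde\mu(ds')\le\frac{K\theta(R)}t,\tag{5}$$

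where $\theta(0)<\infty$ and $\theta(R)\to0$ as $R\to\infty$. Taking $K=1$ and $R=0$,

$$P(S>1)\le P(\sup G>1)+E\Big(\int G_1\,d\tilde\mu\Big)^2\le C/t.\tag{6}$$

This proves Theorem 2(a).

*Step 2: conditioning at one timepoint.* For an integer $B\ge2$, define $Q_B$ by drawing $s$ from $\mu$ and then conditioning $X$ on $1/B<G(s)\le B$. On this interval, the unconditional density of $G(s)$ is, uniformly,

$$\{1+o(1)\}\frac{m(s)}{\pi tg^2}.\tag{7}$$

Thus $E_{Q_B}\Xi\le C_Bt\,E\int\Xi(s,X)G_1(s)\tilde\mu(ds)$ for nonnegative $\Xi$. Using (4), (5) and Cauchy–Schwarz, we get for $K\ge1$

$$Q_B(\sup G>K)\le C_BK^{-1/2},\qquad E_{Q_B}\int_{|s'-s|\ge R\delta}G_K\,d\tilde\mu\le C_BK\theta(R).\tag{8}$$

In particular $S$ is tight under $Q_B$.

Blocks of mass below $\delta^2$ have total mass at most $\delta$, so we may assume $m(s)\ge\delta^2$. The conditioning then places $|X(s)|$ in an interval $(v,v+O(1/u)]$, with $v/u\to1$ uniformly. Define

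$$L(s')=u\,\mathrm{sgn}\{X(s)\}\{X(s')-r(s,s')X(s)\}-u^2\{1-r(s,s')\}.$$

For each $s'$, this is normal and independent of $X(s)$. For $|s'-s|\le R\delta$, its mean and variance are bounded. By (1), uniformly over these points,

$$\log\{F(s')/F(s)\}=L(s')+o_p(1).\tag{9}$$

Apply Markov's inequality within the block containing $s$. With probability arbitrarily close to one, $G$ exceeds a small constant on half of its $\tilde\mu$-mass. Hence $\log S$ is tight.

*Step 3: separating height from shape.* If $X$ is Gaussian, set $W=L$. If $\alpha=2$ and $s\le1/2$, set

$$W(s+\delta x)=xL(s+\delta)+\tfrac12\sigma(s)^2x(1-x),$$

and use the mirror image for $s>1/2$. In each case, for fixed $s$, the whole function $W$ is independent of $X(s)$.

Moreover, (9) holds with $W$ in place of $L$. For $\alpha=2$, this is Lemma 1 applied to $X$ and $-X$. Here we use that $Y(x)-Y(0)=L(s+\delta x)+o(1)$, and that the conditioning event has probability bounded below given $|X(s)|>v$.

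Put

$$A_{K,R}=\int_{|s'-s|<R\delta}\min\Big\{K,\frac{m(s')}{m(s)}e^{W(s')}\Big\}\,\tilde\mu(ds').$$

The domain has mass at most $2R+2$. By (9), boundedness and Fubini's theorem,

$$G(s)A_{K,R}-\int_{|s'-s|<R\delta}\min\{KG(s),G(s')\}\,\tilde\mu(ds')\to0$$

in $Q_B$-probability. The truncation in the last integral has no effect when $\sup G\le K/B$. So (8) gives, for $K\ge B$,

$$\limsup_tQ_B(|S-G(s)A_{K,R}|>\epsilon)\le C_B\{K^{-1/2}+K\theta(R)/\epsilon\}.$$

Choose $K$ and then $R$ large, and let both grow slowly with $t$ by a diagonal argument. We obtain variables $A$, independent of $X(s)$ for each $s$, such that

$$S-G(s)A\to0\quad\text{in }Q_B\text{-probability for every }B.\tag{10}$$

The law of $A$ does not depend on $B$. Taking $B=2$ shows that $\log A$ is tight.

*Step 4: the constant.* Let $q(y)=I(y>1)/y$, with $q(0)=0$. Then

$$P(S>1)=E\Big\{q(S)\int G\,d\tilde\mu\Big\}.$$

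Points with $G>B$ contribute at most $C/(Bt)$, by (4). Points with $G\le1/B$ contribute at most $CB^{-1/2}/t$, by (5), (6) and Cauchy–Schwarz.

For the remaining points, use (7) and (10). The jump of $q$ causes no difficulty, because $\log G(s)$ has a bounded density under $Q_B$ given $(s,A)$. We obtain

$$\pi tP(S>1)=E\int_{1/B}^Bq(gA)\frac{dg}g+O(B^{-1/2})+o(1).$$

The integral is at most one, and equals $1-1/(BA)$ when $1/B\le A\le B$. Let $t\to\infty$ and then $B\to\infty$. Tightness of $\log A$ gives $\pi tP(S>1)\to1$. Since $P(W_0>t)\sim1/(\pi t)$, Theorem 1 follows. ∎

## Web Appendix B: Proof of Theorem 2(b)

The hypotheses imply L($\alpha$) with $V(h)=h^\alpha$. Let $X$ be the Gaussian process with correlation $r$, and let $\Gamma$ be its law on $C[0,1]$. Web Appendix A gives $\pi t\,\Gamma(T_f>t)\to1$. We keep its notation; now $m(s)\asymp\delta$.

*Step 1: splitting off three bumps.* Fix a smooth function $0\le\psi\le1$, compactly supported in $(0,1)$ and equal to one on $[1/3,2/3]$. For $s\le1-3\delta$, put

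$$\psi_j(s')=\kappa u^{-1}\psi\{(s'-s)/\delta-j+1\},\qquad j=1,2,3.$$

Let $a$ be a finitely supported signed measure. Fourier inversion, Cauchy–Schwarz and the spectral lower bound give

$$\Big(\int\psi_j\,da\Big)^2\le C\,\mathrm{Var}\Big(\int X\,da\Big)\int|\hat\psi_j(\lambda)|^2(1+|\lambda|)^{1+\alpha}\,d\lambda.$$

The last integral is $O(\kappa^2u^{-2}\delta^{-\alpha})=O(\kappa^2)$. For a small fixed $\kappa$, the kernel $r-\sum_j\psi_j\otimes\psi_j$ is therefore positive semidefinite. We may write

$$X=X^0+\sum_{j=1}^3\xi_j\psi_j,$$

where the $\xi_j$ are independent standard normals, independent of the continuous Gaussian process $X^0$.

*Step 2: peaks below the threshold.* By (7), (10) and tightness of $\log A$, we have $Q_B(1/2<S<3/4)\ge c$ for some fixed $B$. Consider the event

$$X(s)>0,\qquad 1/B<G(s)\le B,\qquad 1/2<S<3/4.$$

By symmetry, its probability integrates over $s\in[0,1-3\delta]$ to at least $c\delta/t$. Averaging over offsets gives a grid $\mathcal S_t$, with spacing $3\delta$, on which these probabilities sum to at least $c/t$.

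Let $\mathcal G_s$ be this event with the further requirements

$$\max_j|\xi_j|\le K,\qquad \sup_{s\le s'\le s+3\delta}u|X(s')-X(s)|\le K.$$

Given $X(s)$ in the stated range, these fail with probability at most $C/K$. Indeed, the $\xi_j$ are independent of $X(s)=X^0(s)$. The Gaussian residual $u\{X(s')-r(s,s')X(s)\}$ is also independent of $X(s)$, and its expected absolute supremum on this window is bounded, by (2) and dyadic chaining. For a large fixed $K$ we conclude that

$$\sum_{s\in\mathcal S_t}P(\mathcal G_s)\ge c/t.\tag{11}$$

*Step 3: a perturbation that preserves pairs.* On $\mathcal G_s$, put $\Delta=1-S\in(1/4,1/2)$ and

$$g_j(z)=t^{-1}\int w\{f(X+z\psi_j)-f(X)\}\,ds',\qquad z\ge0.$$

On the window, $X\sim u$ and $f(X)\asymp t/\delta$. So $g_j$ is increasing, and (1) gives $c\le g_j'(z)\le Ce^{Cz}$ for $z\le u$. Consequently the intervals

$$J_j^-=\{\xi_j+z:g_j(z)\le\Delta/10\},\qquad J_j^+=\{\xi_j+z:\Delta/3<g_j(z)\le2\Delta/5\}$$

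lie in a fixed bounded set and have lengths bounded below. Their standard normal probabilities $p_j^\pm$ exceed a constant $p_0>0$. The function

$$\chi_j=p_0\big(I_{J_j^+}/p_j^+-I_{J_j^-}/p_j^-\big)$$

has normal mean zero and absolute value at most one.

Draw fresh independent standard normals $\xi_j'$, and put $X'=X^0+\sum_j\xi_j'\psi_j$, which has law $\Gamma$. Define the signed measure

$$D_{t,s}(\cdot)=E\Big[I_{\mathcal G_s}\prod_{j=1}^3\chi_j(\xi_j')\,I(X'\in\cdot)\Big].$$

It has three properties.

1. Its bivariate margins and total mass are zero. Two timepoints meet at most two bumps, and integrating the remaining $\xi_j'$ gives zero.
2. We have $D_{t,s}(T_f>t)=p_0^3P(\mathcal G_s)$. Where the product is nonzero, $T_f(X')/t=1-\Delta+\sum_jg_j(\xi_j'-\xi_j)$. This exceeds one exactly when all three $\xi_j'$ lie in $J_j^+$.
3. For some $c_1>0$, $|D_{t,s}|$ is bounded by $\Gamma$ restricted to
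$$\mathcal E_{t,s}=\Big\{t/2<T_f<2t,\ \int_s^{s+3\delta}wF\,ds'\ge c_1t\Big\}.$$
Indeed, wherever the integrand is nonzero, $X'\ge X>0$ on the window and $\sum_jg_j\le6\Delta/5$.

*Step 4: all thresholds together.* Set $t_n=4^n$. The intervals $(t_n/2,2t_n)$ are disjoint, and for each $n$ the windows have disjoint interiors. So a path belongs to at most $2/c_1$ of the events $\mathcal E_{t_n,s}$. For large $n_0$,

$$P=\Gamma+\frac{c_1}4\sum_{n\ge n_0}(-1)^n\sum_{s\in\mathcal S_{t_n}}D_{t_n,s}$$

is a probability measure with density in $[1/2,3/2]$ and the same bivariate margins as $\Gamma$.

For $n'\ne n$, the indicator of $T_f>t_n$ is constant on $\mathcal E_{t_{n'},s}$, so those terms contribute zero. By (11),

$$(-1)^n\{P(T_f>t_n)-\Gamma(T_f>t_n)\}\ge c/t_n.$$

This proves both strict inequalities. ∎

## Web Appendix C: Proof of Theorem 3

### Proof of part (a)

Take $1/\delta=\lceil u^{2/\gamma}\rceil$. Lemma A1 gives $P(\sup F>t/\delta)\le C/t$. Outside this event, $T_\mu>t$ implies

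$$\int F\,I(t/2<F\le t/\delta)\,d\mu>t/2.$$

The integral has mean at most $\pi^{-1}\log(2/\delta)=O(\log\log t)$. Markov's inequality finishes the proof. ∎

### Proof of part (b)

*Step 1: two laws for a triple.* Let $P_\pm$ be the law of three independent standard normals conditioned on the sign of their product. Under either law, any two coordinates are independent standard normals. Put $M=\frac13\sum_je^{\xi_j-1/2}$, which has mean one.

The numbers $E_\pm(M\log M)$ differ. Given the absolute values of the coordinates, their difference is a positive multiple of a third mixed difference of $x\log x$, whose third derivative is negative. Denote them by $a_1<a_2$, and let $\mathcal B$ be the middle third of $[a_1,a_2]$.

Given a real number $b$, generate $n$ triples $(\xi_{i,1},\xi_{i,2},\xi_{i,3})$ successively. Write $S_i=\sum_{l\le i}\log M_l$ and $D_i=S_i-ib$. At step $i$, use the law corresponding to $a_2$ if $D_{i-1}<0$, and the other law otherwise.

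Suppose $b\in\mathcal B$, and tilt the joint law by $e^{S_n}$. Under the tilted law, the conditional mean of each increment of $D_i$ points towards zero and has size at least $\epsilon=(a_2-a_1)/3$. The increments have uniformly bounded exponential moments. A Taylor expansion, as in Hajek (1982), gives for small fixed $\lambda>0$

$$\tilde E(e^{\lambda|D_i|}\mid\text{past})\le(1-\lambda\epsilon/2)e^{\lambda|D_{i-1}|}+C.$$

Hence $\tilde P(|D_n|\le C_0)\ge1/2$, with $C_0$ independent of $n$ and $b$. Undoing the tilt,

$$P(S_n\ge nb-C_0)\ge ce^{-nb}.\tag{12}$$

*Step 2: the process.* Let $Z$ be standard normal. For $k\ge1$, choose $u=u_k\ge2^{k^2}$ large and put $n=\lfloor k^{-1}\log u\rfloor$. Generate $n$ triples by Step 1 with $b=-y/n$, where $y=u(Z-u)$. Do this independently for different $k$, given $Z$.

Divide $(2^{-k},2^{1-k})$ into $3^n$ equal cells, indexed by the words $(j_1,\dots,j_n)\in\{1,2,3\}^n$. On each cell, rescale the bump $\psi$ of Web Appendix B and set

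$$X(s)=\sqrt{1-n\psi(s)^2/u^2}\;Z+\frac{\psi(s)}u\sum_{i=1}^n\xi_{i,j_i}.$$

Elsewhere set $X=Z$.

Two timepoints involve at most two coordinates of any triple. The conditional law of these coordinates, given $Z$ and the preceding triples, is a fixed normal law. So all the variables involved are jointly normal, and $X$ is pairwise normal.

The cells have length at least $u^{-3/k}$. Thus the $C^l$ norm of $X-Z$ on the $k$th interval has $L^2$ norm at most $C_ln^2u^{3l/k-1}$. This is summable in $k$ for every $l$. Both the paths and the correlation are therefore infinitely differentiable.

*Step 3: the tail.* Suppose $-y/n\in\mathcal B$. On the middle third of each cell,

$$u(X-u)=y+\sum_i(\xi_{i,j_i}-\tfrac12)+O(n^2/u^2).$$

By (1), $f(u+z/u)\ge cf(u)(e^z-e^{-u^2/2})$ for all real $z$. For $z\ge-u^2/2$ this follows by expanding the square, and otherwise the right side is negative. Averaging over the words gives

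$$T_f\ge c\,2^{-k}f(u)\big(e^{y+S_n-1}-e^{-u^2/2}\big).$$

For a small fixed $c_2$, the event in (12) therefore implies $T_f>t_k:=c_22^{-k}f(u)$.

On the interval $-n\mathcal B$, the density of $y$ is at least $ce^{-y}/f(u)$. By (12), the conditional probability is at least $ce^y$. Integrating over this interval,

$$t_kP(T_f>t_k)\ge c\,2^{-k}n\ge c\,2^{-k}k^{-1}\log\log t_k.$$

Finally, take each $u_k$ so large that $\eta(t_k)\le2^{-k}k^{-2}$. The ratio in the theorem is then at least $ck$ at $t=t_k$. ∎
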